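# Exactly minimizable surrogates for online submodular cuts lose a near-linear factor unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes showed that Follow-the-perturbed-leader has vanishing α-regret if every cost has a surrogate within a factor α, and sums of surrogates plus arbitrary nonnegative weights can be minimized exactly. For (s,t)-cuts with non-decreasing submodular costs they obtain α = |V|/2. We show that this is nearly the limit of their two conditions. With polynomial-time minimization, no choice of surrogates attains α = |E|^{1−ε} for fixed ε > 0 unless NP = RP, and none attains |V|/log¹⁰|V| under the randomized Exponential Time Hypothesis. A surrogate may be any function determined by its own cost, the graph and a shared random seed. Both bounds hold on directed graphs where rounded subgradient descent attains the factor 3.

## 1 Introduction

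A common way to handle a difficult cost function is to replace it by a nearby one that can be minimized exactly. We study the limits of this idea for the problem

$$\min\{f(S)\mid S\in\mathcal C\},\tag{1}$$

where $\mathcal C$ is the family of $(s,t)$-cuts of a directed graph $G=(V,E)$, and $f:2^E\to\mathbb R_+$ is non-decreasing and submodular. In the online version, a learner picks a cut $S_\tau$ in round $\tau$ and then sees the cost $f_\tau$. Its α-regret is

$$R_\alpha(T)=\frac1T\Big(\sum_{\tau=1}^T f_\tau(S_\tau)-\alpha\min_{S\in\mathcal C}\sum_{\tau=1}^T f_\tau(S)\Big).$$

Jegelka and Bilmes [10, 11] give two routes to vanishing α-regret. The first rounds the iterates of subgradient descent, and its factor is the length of the longest $(s,t)$-path. The second runs Follow-the-perturbed-leader (FPL) [13] on surrogates $\hat f_\tau$. It needs two conditions: (C1) $f\le\hat f\le\alpha f$, and (C2) a sum of surrogates plus a modular term can be minimized exactly in polynomial time.

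The modular surrogate $\sum_{e\in S}f(e)$ satisfies both conditions with $\alpha=m=|E|$. A surrogate based on polymatroidal flows improves this to $|V|/2$ in expectation. The ellipsoidal surrogate of Goemans et al. [8] has factor $O(\sqrt m\log m)$, but it is noted in [10] that (C2) is problematic for it. This leaves room for a better surrogate. We prove that, under standard complexity assumptions, none is substantially better.

**Existing bounds and difficulties.** Problem (1) cannot be approximated within $o(\sqrt{|V|/\log|V|})$ with polynomially many value queries [12]. To our knowledge, this is the strongest earlier bound that applies to (C1) and (C2) without fixing the form of the surrogate. Hardness of approximation is also known for explicit label costs [17]. Bounds of this kind cannot exceed the offline factor $O(\sqrt m\log m)$, and on our graphs they cannot exceed 3. Lower bounds for pointwise approximation, such as those of Devanur et al. [6], concern particular classes of surrogates. Bampis et al. [3] contrast gradient descent with leader-based methods for min-max problems, by showing that sums of the *original* costs are hard to minimize. Passing to an exactly solvable substitute is the usual way around such hardness in FPL [2, 7].

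Requiring an exactly solvable substitute is known to be restrictive in other settings, including maximal-in-range mechanisms [16] and promise constraint satisfaction [4]. Closest to our proof is the fact that graph cut energies become NP-hard when a fixed non-submodular function may be applied to arbitrary variables [5, 14]. That argument needs many copies of one local function. Here each cost has its own surrogate. It may depend on every node of the graph, and its nonzero values are known only up to a factor close to $|V|$.

**Strategies.** Section 2 treats surrogates that are submodular on the nodes. A short halving argument gives the unconditional bound $|V|/2-1$. Section 3 removes the structural assumption. We measure a surrogate by the optimal value of a random penalized problem, which is concentrated however irregular the surrogate is. If α is small, the halving inequality fails on average at some scale. An exact minimizer then solves Max-Cut.

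### 1.1 Preliminaries

A *labeling* is a vector $y\in\{0,1\}^V$ with $y_s=1$ and $y_t=0$. Its cut is $\delta(y)=\{(u,v)\in E\mid y_u=1,\ y_v=0\}$, and $\mathcal C$ is the family of these cuts. We use only the *label costs*

$$f_R(S)=\min\{1,|S\cap R|\},\qquad R\subseteq E,$$

which are non-decreasing and submodular.

A *surrogate scheme* on $G$ draws a seed $\xi$ and assigns to each label cost $f$ a function $\hat f:\mathcal C\to\mathbb R_+$ that depends only on $f$, $G$ and $\xi$. We do not require $\hat f$ to be monotone, submodular, or efficiently computable.

A *solver* for the scheme receives label costs $f_1,\dots,f_T$ as edge sets, and weights $r\in\mathbb Z_+^E$ in unary. It draws $\xi$ independently of this input. For every value of $\xi$, it returns with probability at least $1/2$ a cut whose value is within an additive 1 of

$$\min_{S\in\mathcal C}\ \sum_{\tau=1}^T\hat f_\tau(S)+r(S).\tag{2}$$

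We use the two conditions in the following weak form.

**C1** For every label cost $f$ and every cut $S$, we have $f(S)\le\hat f(S)$ always, and $\mathbb E_\xi[\hat f(S)]\le\alpha f(S)$.

**C2** The scheme has a polynomial-time solver.

The conditions of [10] imply these, and the seed covers the random choice between head and tail partitions made there. The weights in [10] lie in an interval whose length grows like $\sqrt T$. This is no restriction, since we can append zero costs. By (C1), almost surely

$$\hat f_R(S)=0\ \text{ if }S\cap R=\emptyset,\qquad \hat f_R(S)\ge1\ \text{ otherwise}.\tag{3}$$

We need two standard facts. The first is McDiarmid's inequality [15]. Let $W$ be a function of at most $B$ independent variables, and suppose that changing one variable changes $W$ by at most $b$. Then each of the events $W\ge\mathbb EW+\lambda$ and $W\le\mathbb EW-\lambda$ has probability at most $\exp(-2\lambda^2/(Bb^2))$.

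The second concerns the randomized Exponential Time Hypothesis (ETH), which says that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By sparsification [9], it rules out computing the independence number of graphs with $q$ edges in randomized time $2^{o(q)}$. Logarithms are binary.

## 2 Surrogates that are submodular on the nodes

The most direct way to satisfy (C2) is to make $y\mapsto\hat f(\delta(y))$ submodular. The head partition of [10] has this property. It is a sum of terms $(1-y_v)\varphi_v(y)$, where $\varphi_v$ is a non-decreasing submodular function of the in-neighbors of $v$. The tail partition is symmetric. Within this class, the factor $|V|/2$ is optimal up to an additive 1.

**Proposition 1.** *Let $G$ consist of $K$ internally disjoint $(s,t)$-paths with three edges each. If a scheme on $G$ satisfies (C1) and every function $y\mapsto\hat f(\delta(y))$ is submodular, then $\alpha\ge K=|V|/2-1$.*

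*Proof.* Let $R$ be the set of middle edges, and put $g(y)=\hat f_R(\delta(y))$. We show $g(y)\ge|\delta(y)\cap R|$ by induction on the right hand side. The values 0 and 1 are covered by (3).

Otherwise, split $\delta(y)\cap R$ into nonempty sets $H^0$ and $H^1$. Obtain $y'$ from $y$ by giving both ends of each edge in $H^b$ the label $b$. Then $g(y')=0$. Within $R$, the labeling $y\vee y'$ cuts exactly $H^0$, and $y\wedge y'$ cuts exactly $H^1$. Hence

$$g(y)=g(y)+g(y')\ge g(y\vee y')+g(y\wedge y')\ge|H^0|+|H^1|.\tag{4}$$

Applying (C1) to the cut $R$ gives $\alpha\ge K$. ∎

## 3 Arbitrary surrogates

Fix integers $N,L\ge1$, and set

$$K=2^L,\qquad P=12NL,\qquad p=\frac1{L+1},\qquad B=1152\,(N+1)(L+1)^2L^2P^2 .$$

The graph $G(N,L)$ is built from the following node-disjoint edges:

- $B$ *blocks* $R_1,\dots,R_B$ of $K$ edges each;
- one *hub* edge $(h^-,h^+)$ for each index $h=(\ell,c,i,b)\in[L]\times[P]\times[N]\times\{0,1\}$.

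The $2N$ hubs with the same $(\ell,c)$ form a *group* of *level* $\ell$. For every block edge $(u,v)$ and every hub $h$, we add the edges $(u,h^+)$ and $(h^-,v)$. Finally, we add the terminals, and edges $(s,w)$ and $(w,t)$ for every other node $w$. Thus

$$K\le|V|=O(KN^3L^6),\qquad m=O(KN^5L^8).\tag{5}$$

In this graph $\delta(y)$ determines $y$, and the sets $\delta(y)$ are exactly the inclusion-minimal edge sets that separate $s$ from $t$.

Every $(s,t)$-path has at most three edges. So for a point $\bar x$ in the convex hull of $\mathcal C$, the edges with $\bar x_e\ge1/3$ contain a cut. Its cost is at most three times the Lovász extension at $\bar x$. By Theorem 1 of [10], rounded subgradient descent therefore has $R_3(T)\le3M\sqrt{m/T}$ for all non-decreasing submodular costs bounded by $M$.

We reduce from a restricted form of Max-Cut. An instance of *size* $N$ is a multigraph on $[N]$ with at most $N$ edges. It is *one-sided* if some maximum cut $\sigma\in\{0,1\}^N$ has all its uncut edges on the same side.

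**Theorem 2.** *Suppose a scheme on $G(N,L)$ satisfies (C1) with $\alpha\le K/2$. Then a maximum cut of any one-sided instance of size $N$ can be found with probability at least $2/3$, using $(NL)^{O(1)}$ calls to a solver and $(NK)^{O(1)}$ further time. The reduction does not depend on the scheme.*

**Corollary 3.** *Consider schemes on the graphs $G(N,L)$ that satisfy (C1) and have a common polynomial-time solver.*

*(a) If $\alpha\le|E|^{1-\varepsilon}$ on all these graphs, for a fixed $\varepsilon>0$, then NP = RP.*

*(b) If $\alpha\le|V|/\log^{10}|V|$ on all these graphs, then the randomized ETH fails.*

On the same graphs, then, the first route of [10] attains the factor 3, while the second needs a near-linear factor. In particular, the ellipsoidal surrogate violates (C2) unless NP = RP.

One might hope that FPL escapes the bound, because its perturbation is random while (C2) covers all weights. It does not, provided that $\hat f=f$ for the single-edge costs $f_{\{e\}}$, as is the case for the modular and partition surrogates. Given an instance of (2), append $r(e)$ copies of $f_{\{e\}}$ for each edge $e$. Let $T_0$ be the length of the resulting list, and present the list $D=\lceil2\alpha^2m^2T_0\rceil$ times. With horizon $T=DT_0+1$, the perturbation of [10] adds between 0 and $\alpha m\sqrt T\le D$ to each cut. The last play therefore solves (2) within an additive 1, whichever perturbation was drawn. For such schemes, Corollary 3 applies to every polynomial-time implementation of the algorithm itself.

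We now prove Theorem 2. Write $g_a(y)=\hat f_{R_a}(\delta(y))$.

### 3.1 A scale at which halving fails

We restrict attention to labelings with $y_{h^-}=y_{h^+}$ for all hubs, and call this common label the *value* of $h$. We also use two kinds of random constraints.

- Each block has a uniformly random ordered partition $(R_a^0,R_a^1)$ into equal halves. To *pin the block* is to require $y_u=y_v=b$ for all $(u,v)\in R_a^b$ and $b\in\{0,1\}$. By (3), this forces $g_a(y)=0$.
- Each group has a uniformly random string $z^{\ell,c}\in\{0,1\}^N$. To *pin the group* is to require that each hub $(\ell,c,i,b)$ has the value $z^{\ell,c}_i\oplus b$.

These choices are independent of each other and of $\xi$. For $H\subseteq R_a$, define the penalty

$$\pi_H(y)=\sum_{(u,v)\in H}(1-y_u+y_v).$$

It is zero if all of $H$ is cut, and at least 1 otherwise.

For $0\le\ell\le L$, let $k_\ell=2^{L-\ell}$ and consider the following experiment. Independently, each block is *active* with probability $p$, pinned with probability $(L-\ell)p$, and free otherwise. All groups of level greater than $\ell$ are pinned. Each active block receives an independent uniform subset $H_a\subseteq R_a$ of size $k_\ell$. Define

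$$A_\ell=\mathbb E\Big[\min_y\sum_{a\text{ active}}\big(g_a(y)+\pi_{H_a}(y)\big)\Big],$$

where $y$ respects the pins and the expectation includes $\xi$. The analogue of (4) would be $A_{\ell-1}\ge2A_\ell$.

**Lemma 4.** *If $\alpha\le K/2$, then some $\ell\in[L]$ satisfies $2A_\ell-A_{\ell-1}\ge pBk_\ell/L$.*

*Proof.* For $\ell=0$, take a labeling that respects the pins and cuts all edges of the active blocks. It pays no penalty and can be chosen independently of $\xi$. So (C1) gives $A_0\le\alpha pB$.

For $\ell=L$, each $H_a$ is a single edge. If it is cut then $g_a\ge1$, and otherwise $\pi_{H_a}\ge1$. Hence $A_L\ge pB$.

The ratio $A_\ell/(pBk_\ell)$ thus starts at no more than $1/2$ and ends at no less than 1. In some step it rises by at least $1/(2L)$. Multiplying by $2pBk_\ell$ gives the claim. ∎

Fix this $\ell$, and write $k=k_\ell$.

### 3.2 Interpolating between two scales

We now interpolate between $A_{\ell-1}$ and $2A_\ell$. Independently, put each block in a set $I$ with probability $2p$, pin it with probability $(L-\ell)p$, and leave it free with the remaining probability $(\ell-1)p$. The *context* $\omega$ consists of $\xi$, these roles, the partitions of the pinned blocks, and the strings of all groups.

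For $0\le j\le P$, let $Y_j$ be the set of labelings that respect the pins of

- the pinned blocks,
- the groups of level greater than $\ell$, and
- the groups $(\ell,1),\dots,(\ell,j)$.

Then $Y_0\supseteq\dots\supseteq Y_P\ne\emptyset$.

For each $a\in I$, independently draw its partition and uniform $k$-subsets $H_a^0\subseteq R_a^0$ and $H_a^1\subseteq R_a^1$. These choices are not part of $\omega$. For a *state* $bb'\in\{0,1\}^2$, define

$$\rho_a(bb',y)=\sum_{(u,v)\in H_a^0}\big(|y_u-b|+y_v\big)+\sum_{(u,v)\in H_a^1}\big(1-y_u+|y_v-b'|\big).$$

This penalty lies in $[0,4k]$, and flipping one bit of the state changes it by at most $k$. The four states mirror the four labelings in (4):

$$\begin{aligned}\rho_a(10,y)&=\pi_{H_a^0\cup H_a^1}(y),&\qquad\rho_a(01,y)&=0\ \text{ if $y$ respects the pin of block }a,\\ \rho_a(11,y)&\ge\pi_{H_a^0}(y),&\rho_a(00,y)&\ge\pi_{H_a^1}(y).\end{aligned}\tag{6}$$

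For a vector $x=(x_a)_{a\in I}$ of states, let

$$W_j(x)=\min_{y\in Y_j}\sum_{a\in I}\big(g_a(y)+\rho_a(x_a,y)\big).$$

A *profile* is a pair $(c,d)$ of nonnegative integers with $c+d\le P$. It defines a distribution on states: 10 and 01 have probability $c/(2P)$ each, 11 has probability $d/P$, and 00 has the rest. Draw the $x_a$ independently from this distribution and put

$$\Psi_j(c,d)=\mathbb E[W_j(x)\mid\omega].$$

**Lemma 5.** *The following hold.*

1. *$\Psi_j(c,d)$ is non-decreasing in $j$.*
2. *$|\Psi_j(c,d)-\Psi_j(c-1,d)|\le k|I|/P$ for $c\ge1$.*
3. *$\mathbb E[\Psi_P(P,0)]\le A_{\ell-1}$.*
4. *$\mathbb E[\min_d\Psi_0(0,d)]\ge2A_\ell$.*

*Proof.* The first claim holds because the sets $Y_j$ shrink. For the second, couple the two distributions so that each state changes with probability $1/P$, from 10 or 01 to 00. Each change flips one bit and so moves $W_j$ by at most $k$.

Under the profile $(P,0)$, each block of $I$ has state 10 or 01 with equal probability. Pin those in state 01. This can only raise the minimum, and their terms vanish by (3) and (6). Call the blocks in state 10 active. Each block is now independently active with probability $p$ and pinned with probability $(L-\ell+1)p$. For an active block, $H_a^0\cup H_a^1$ is a uniform subset of size $2k=k_{\ell-1}$. In $Y_P$, exactly the groups of level at least $\ell$ are pinned. This is the experiment that defines $A_{\ell-1}$, which proves the third claim.

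Under a profile $(0,d)$, let $H_a=H_a^0$ in state 11 and $H_a=H_a^1$ in state 00. Given $\omega$, the $H_a$ are independent uniform $k$-subsets, whatever $d$ is. By (6),

$$\min_d\Psi_0(0,d)\ \ge\ \mathbb E\Big[\min_{y\in Y_0}\sum_{a\in I}\big(g_a(y)+\pi_{H_a}(y)\big)\ \Big|\ \omega\Big].$$

Split $I$ into two parts by fair coins. The minimum of the whole sum is at least the sum of the minima of the two parts. Each of these has unconditional expectation $A_\ell$, with the blocks of the other part regarded as free. ∎

The next lemma finds a profile that, for a noticeable fraction of contexts, beats every profile with smaller $c$. It does so even with one more group pinned. That spare group will hold the Max-Cut variables.

**Lemma 6.** *Let $\gamma=pBk/(4LP)$. There is a profile $(c,d)$ with $N<c\le P-2N$ such that, with probability at least $p/(4LP)$ over $\omega$,*

$$\Psi_c(c,d)+\gamma\le\Psi_{c-1}(c',d')\quad\text{for all profiles $(c',d')$ with }c'<c.\tag{7}$$

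*Proof.* Let $\mu_c$ be the minimum of $\Psi_c(c',d')$ over all profiles with $c'\le c$. The first two parts of Lemma 5 give

$$\mu_{P-2N}\le\Psi_P(P,0)+\frac{2Nk|I|}P,\qquad \mu_N\ge\min_d\Psi_0(0,d)-\frac{Nk|I|}P .$$

Now use the other two parts, Lemma 4, and $\mathbb E|I|=2pB$:

$$\mathbb E[\mu_N-\mu_{P-2N}]\ge\frac{pBk}L-\frac{6NpBk}P=\frac{pBk}{2L}.$$

Hence for some $c$ with $N<c\le P-2N$, the difference $\Delta=\mu_{c-1}-\mu_c$ has $\mathbb E\Delta\ge2\gamma$.

If $\mu_c$ is attained at a profile with $c'<c$, then $\Delta\le0$ by the first part of Lemma 5. If it is attained at $(c,d)$, then $\Delta\le\Psi_{c-1}(c-1,d)-\Psi_c(c,d)\le kB/P$. So $\Delta\le kB/P$ always, and

$$\Pr[\Delta\ge\gamma]\ge\frac{\gamma}{kB/P}=\frac p{4L}.$$

Whenever $\Delta\ge\gamma$, the minimum $\mu_c$ is attained at some $(c,d)$, and (7) holds for this $d$. There are at most $P$ possible values of $d$, so one of them works with the stated probability. ∎

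### 3.3 The reduction

Let $\Gamma$ be a one-sided instance of size $N$. A *padding* extends its edge list to exactly $P$ entries by adding *constant edges*. The two ends of a constant edge have the fixed values $\{0,1\}$, $\{1,1\}$ or $\{0,0\}$. There are at most $(P+1)^2$ paddings.

> **Algorithm 1: One trial of the reduction**
>
> **Input:** $\Gamma$, a padding, $\ell\in[L]$, $c\in[P]$.
>
> 1. Draw the roles, the partitions, the sets $H_a^0,H_a^1$, and the strings of all groups except $(\ell,c)$, as in Section 3.2.
> 2. Draw $\theta\in\{0,1\}^N$ uniformly. Let $\sigma(y)_i$ be the value of hub $(\ell,c,i,\theta_i)$.
> 3. For each $a\in I$, independently draw a uniform edge of the padded list with a uniform orientation. Let $x_a(\sigma)$ be the ordered pair of values at its ends under $\sigma$.
> 4. Call the solver to minimize, over $y\in Y_{c-1}$,
> $$F(y)=\sum_{a\in I}\Big(g_a(y)+\rho_a\big(x_a(\sigma(y)),y\big)\Big).$$
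> 5. Return $\sigma(y)$.

*Proof of Theorem 2.* We first check that Step 4 is an instance of (2). In a term $|y_u-b|$, read a hub value $b$ at $h^+$. In a term $|y_v-b'|$, read it at $h^-$. Put $\Lambda=4kB+2$. Add $\Lambda|y_{h^-}-y_{h^+}|$ for each hub, and charge $\Lambda$ for each node that violates a pin.

All terms are nonnegative. Some labeling in $Y_{c-1}$ gives label 0 to all nodes of the blocks in $I$, and by (3) it costs at most $4kB$. So every labeling within 1 of the optimum satisfies all the constraints.

Apart from the $g_a$, each term is either an affine function of one label, or a nonnegative multiple of $|y_w-y_{w'}|$ for an edge $(w,w')$ of the graph. All coefficients are integers. We use the identity

$$|y_w-y_{w'}|=2y_w(1-y_{w'})-y_w+y_{w'},$$

whose first summand is a weight on the edge $(w,w')$. A remaining term $\lambda y_w$ is a weight on $(w,t)$ if $\lambda\ge0$. If $\lambda<0$, it is a weight $|\lambda|$ on $(s,w)$, up to a constant. We obtain nonnegative integer weights of size polynomial in $|V|$, as required.

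Next we identify a good input. Take $\ell$ from Lemma 4 and $(c,d)$ from Lemma 6. Since $P-c\ge2N$, one of $d$ and $P-c-d$ is at least $N$. Since $\Gamma$ is one-sided and cuts can be complemented, we may fix a maximum cut $\sigma^*$ whose uncut edges all have type $\{1,1\}$ if $d\ge N$, and type $\{0,0\}$ otherwise. As also $c>N$, there is a padding in which $\sigma^*$ has exactly $c$ cut edges and $d$ edges of type $\{1,1\}$. Consider a trial with this input.

For the analysis, define the missing string as $z^{\ell,c}=\sigma^*\oplus\theta$. It is uniform and independent of $\xi$ and of the choices in Steps 1 and 3. The resulting context $\omega$ therefore has the distribution of Section 3.2. By the definition of a pinned group,

$$\sigma(y)=\sigma^*\quad\text{for all }y\in Y_c.\tag{8}$$

Condition on a context that satisfies (7). For each fixed $\sigma$, the states $x_a(\sigma)$ are independent and follow a profile $(c_\sigma,d_\sigma)$. This profile is $(c,d)$ for $\sigma=\sigma^*$. If $\sigma$ is not a maximum cut, then $c_\sigma<c$.

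The variable $W_j(x(\sigma))$ is a function of at most $B$ independent triples. The triple of block $a$ consists of $H_a^0$, $H_a^1$ and its oriented edge. Changing this triple leaves $Y_j$ and all surrogates unchanged, and affects only the penalty of block $a$. So $W_j$ changes by at most $4k$. By McDiarmid's inequality, a deviation of $\gamma/3$ from the mean in a given direction has probability at most

$$\exp\Big(-\frac{\gamma^2}{72k^2B}\Big)=\exp\Big(-\frac{p^2B}{1152L^2P^2}\Big)=e^{-(N+1)} .$$

We take a union bound over at most $2^N$ events and apply (7). With probability at least $1/2$,

$$W_c(x(\sigma^*))\le\Psi_c(c,d)+\frac\gamma3\qquad\text{and}\qquad W_{c-1}(x(\sigma))\ge\Psi_c(c,d)+\frac{2\gamma}3\tag{9}$$

for all $\sigma$ that are not maximum cuts.

By (8) and $Y_c\subseteq Y_{c-1}$, the minimum of $F$ over $Y_{c-1}$ is at most $W_c(x(\sigma^*))$. On the other hand, $F(y)\ge W_{c-1}(x(\sigma(y)))$ for every $y\in Y_{c-1}$. Our choice of $B$ gives $\gamma>3$. So under (9), every $y$ within 1 of the optimum yields a maximum cut $\sigma(y)$.

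Including the failure probability of the solver, the trial succeeds with probability at least $p/(16LP)$. The reduction runs $32LP/p$ independent trials for every choice of $\ell$, $c$ and padding, and keeps the largest cut found. It fails with probability at most $e^{-2}<1/3$. ∎

### 3.4 Hardness of one-sided instances

The last ingredient is a variant of the classical gadget reductions to Max-Cut [1].

**Lemma 7.** *Computing the independence number of a graph with $q\ge1$ edges reduces in polynomial time to finding a maximum cut of a one-sided instance of size $5q$.*

*Proof.* Set isolated vertices aside, and let $d_i\ge1$ be the degree of vertex $i$. Add a vertex $o$ and, for each $i$, a vertex $i'$. Join $i$ to $i'$ by $d_i$ parallel edges, and $i'$ to $o$ by $d_i-1$ parallel edges. The result has at most $5q$ vertices and at most $5q$ edges.

By symmetry, assume $\sigma_o=0$. Let $X$ be the set of original vertices with value 1, and let $e(X)$ count the edges inside $X$. The best choice for $i'$ is $\sigma_{i'}=1-\sigma_i$. It cuts $d_i$ edges at $i'$ if $i\in X$, and $2d_i-1$ edges otherwise. The original edges contribute $\sum_{i\in X}d_i-2e(X)$. The cut therefore has size

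$$\sum_i(2d_i-1)+|X|-2e(X).$$

Every $X$ contains an independent set of size at least $|X|-e(X)$. So the expression is maximized by a maximum independent set, and its maximum determines the independence number. For this choice of $X$, every uncut edge has both ends at value 0. ∎

*Proof of Corollary 3.* Apply Lemma 7, so that $N=5q$.

For (a), take $L=\lceil(6/\varepsilon)\log N\rceil$. Then $K^\varepsilon\ge N^6$, and (5) gives $m^{1-\varepsilon}=K\cdot O(L^8/N)$. This is at most $K/2$ for large $N$. The graph has size polynomial in $N$, so Theorem 2 computes the independence number in randomized polynomial time. Thus NP ⊆ BPP, which implies NP = RP.

For (b), take $L=\lceil N^{4/5}\rceil$. Since $\log|V|\ge L$, (5) gives $|V|/\log^{10}|V|=K\cdot O(N^3/L^4)$. This is again at most $K/2$ for large $N$. Theorem 2 now computes the independence number in randomized time $2^{O(q^{4/5})}$. ∎

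## 4 Conclusion

For $(s,t)$-cuts, conditions (C1) and (C2) leave little to gain over the factor $|V|/2$. That factor is optimal up to an additive 1 among surrogates that are submodular on the nodes. Under the randomized ETH, it is optimal up to a polylogarithmic factor among all surrogate schemes. This is a limit of the surrogate route, since convex relaxation attains the factor 3 on the same graphs.

The proof uses two features of the framework: the modular term in (2) is not itself approximated, and the surrogate of a cost does not depend on the other costs. It does not cover methods that give up either feature. We also leave open whether the polylogarithmic gap can be closed, and whether a similar bound holds for shortest paths.
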